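\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bt}{\mathbf{t}}

\title{A Short Proof of the Equivariance Bound for Steerable Convolutions}
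\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kundu and Kondor constructed steerable convolutions from interpolation kernels and bounded their loss of equivariance. We give a short proof of this bound. The layer is a linear combination of interpolated shifts, so the problem reduces to a scalar estimate for one shift and to rounding a random point to the angular grid. We also prove that the constant is independent of the frequency cutoff, which the original statement asserts but its proof does not establish. For frequency sets with large gaps, we show that such uniformity fails.
\end{abstract}

\section{Introduction}

A convolutional layer commutes with translations of its input, and a steerable layer commutes with rotations as well. On a pixel grid, the second property holds only approximately. A rotated image has to be resampled, and the filter probes only finitely many directions. A guarantee for an implemented layer must account for both effects.

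\citet{kundu2025} proposed a layer that interpolates its input onto concentric spheres and sums the values against spherical harmonics. Their Theorem~4 is the guarantee for this construction. It bounds the loss of equivariance by two interpolation errors and one quadrature error, in every dimension and for every summable input. That theorem is the subject of this paper.

\subsection{Related Work}

Steerable filters go back to \citet{freeman1991}, and steerable CNNs to \citet{cohen2017}. \citet{worrall2017} built planar filters from circular harmonics. In three dimensions, \citet{weiler2018} and \citet{thomas2018} combined spherical harmonics with Clebsch--Gordan matrices. The transformation rule \eqref{eq:steer} below is the standard property of their kernels.

Discretization errors have been estimated for several other architectures. \citet{shen2020}, \citet{xie2021} and \citet{tan2026} obtained bounds in terms of the mesh size for inputs sampled from smooth functions. \citet{walters2021} bounded the expected error of planar polar filters by a constant over the number of angular slices, using the distance from an angle to its rounded value. The general principle that approximation error controls equivariance error is recorded in the survey of \citet[Proposition~11.2]{xuan2026}. For the bound considered here, the only earlier proof we know is that of \citet{kundu2025}.

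Our treatment of high frequencies borrows two ideas from numerical integration. One is to write a squared quadrature error as the energy of a positive definite kernel \citep[see][]{brauchart2014}. The other is to estimate nearby and distant cells separately \citep[see][]{brandolini2013}.

\subsection{Main Contribution}

We prove the bound by separating the grid from the representation theory. In the continuum, conjugating a translation by a rigid motion rotates the translation vector. We show in a few lines that interpolated shifts obey the same rule up to the interpolation error. These shifts act only on positions, while the representation matrices act only on feature values, so the estimate passes directly to the layer. No result of \citet{kundu2025} is used, and Section~\ref{sec:comparison} identifies the ideas we take from them.

We also settle how the constant depends on the set of retained frequencies. When that set is fixed, our proof needs no technical lemma. One further lemma gives a single constant for all frequency cutoffs, as the original statement requires. An example shows that no single constant works for all finite sets.

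Of the other theorems of \citet{kundu2025}, Theorems~2 and~3 specify the layer, which we take as our definition. Their Theorem~1 is a direct consequence of the Riesz representation theorem (Remark~\ref{rem:riesz}), and we claim no new proof of it.

\section{Steerable Convolutions on a Grid}

We begin with the construction of \citet{kundu2025}. Throughout, $d\ge2$, and $g=(\bt,R)\in\SE(d)$ acts by $g\x=R\x+\bt$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The notation $a\lesssim b$ means $a\le c_d\,b$ for a constant that depends only on $d$.

\subsection{Interpolation}

\begin{defn}\label{def:kernel}
An \emph{interpolation kernel} with exponent $\alpha\in[0,1]$ is a map $\I\colon\RR^d\times\ZZ^d\to\RR$ for which there are constants $\Lambda,H>0$ with
\[
\I(\x+\z,\y+\z)=\I(\x,\y),\qquad
\sum_{\bk\in\ZZ^d}|\I(\x,\bk)|\le\Lambda,\qquad
|\I(\x,\y)-\I(\x',\y)|\le H\|\x-\x'\|^\alpha
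\]
for all $\x,\x'\in\RR^d$ and $\y,\z\in\ZZ^d$. Its \emph{interpolation error} at $g\in\SE(d)$ is
\[
\Delta(g):=\sup_{\x\in\RR^d,\ \bk\in\ZZ^d}
\Big|\I(g\x,\bk)-\sum_{\z\in\ZZ^d}\I(\x,\z)\,\I(g\z,\bk)\Big|,
\]
and $\Delta(R)$ stands for $\Delta(\mathbf 0,R)$.
\end{defn}

A bounded function $f$ on $\ZZ^d$, scalar or vector valued, is resampled along $g$ by the operator
\[
(T_gf)(\x):=\sum_{\bk\in\ZZ^d}\I(g\x,\bk)f(\bk),\qquad \x\in\ZZ^d.
\]
We view $T_g$ as an infinite matrix with entries $\I(g\x,\bk)$. Its absolute row sums are at most $\Lambda$, which justifies all rearrangements of sums below. If $f$ takes values in a unitary irreducible representation (irrep) $\rho$ of $\SO(d)$, its transforms are
\[
g\cdot f:=\rho(R)\,T_{g^{-1}}f,\qquad\text{and hence}\qquad g^{-1}\cdot f=\rho(R)^\dagger\,T_gf.
\]

\subsection{Discretization}

On $\Theta=[0,\pi]^{d-2}\times[0,2\pi)$, spherical coordinates $s(\theta)\in\Sph$ and their Jacobian are
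\[
s_i(\theta)=\cos\theta_i\prod_{j<i}\sin\theta_j\quad(i<d),\qquad
s_d(\theta)=\prod_{j<d}\sin\theta_j,\qquad
\omega(\theta)=\prod_{j=1}^{d-2}(\sin\theta_j)^{d-1-j}.
\]
Dividing each side of $\Theta$ into $n_a$ equal intervals gives $n_a^{d-1}$ congruent boxes. The \emph{node} of a box is the point that takes the midpoint in each of the first $d-2$ coordinates and the left endpoint in the last. For a function $F$ on the sphere, put
\[
Q[F]=Q[F(s)]:=\frac1{n_a^{d-1}}\sum_{\text{nodes }\theta}\omega(\theta)F(s(\theta)).
\]
Since $0\le\omega\le1$, the weights of $Q$ are nonnegative and sum to at most one.

\subsection{The Filter}

Fix an input irrep $\rho_1$, an output irrep $\rho$, and a nonempty finite set $\F$ of irreps. When an irrep $\tau$ is realized on spherical harmonics, let $\Y^{(\tau)}$ be the vector formed by an orthonormal basis of these harmonics, rescaled so that
\[
\|\Y^{(\tau)}(s)\|=1,\qquad \Y^{(\tau)}(Rs)=\tau(R)\Y^{(\tau)}(s).
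\]
For $d\ge3$ there is one such irrep of each degree $\ell\ge0$, and we also write $\Y^{(\ell)}$. For $d=2$ the harmonics are $e^{ik\theta}$, with frequency $k\in\ZZ$ and degree $|k|$. Let $L$ be the largest degree present in $\F$, or zero if there is none.

Let $\F'$ consist of those $\tau\in\F$ that are realized on harmonics and for which $\rho$ occurs in $\rho_1\otimes\tau$. Only these contribute to the filter. For $d=2$ frequencies add under tensor products, so $|\F'|\le1$. For $\tau\in\F'$, the Clebsch--Gordan block $C_\tau$ has orthonormal columns and satisfies $\rho(R)C_\tau^\dagger=C_\tau^\dagger(\rho_1(R)\otimes\tau(R))$. Define the matrix $A_\tau(s)$ by
\[
A_\tau(s)v:=C_\tau^\dagger\big(v\otimes\Y^{(\tau)}(s)\big).
\]
Then $\|A_\tau(s)\|\le1$, and
\begin{equation}\label{eq:steer}
\rho(R)A_\tau(s)\rho_1(R)^\dagger v
=C_\tau^\dagger\big(v\otimes\tau(R)\Y^{(\tau)}(s)\big)=A_\tau(Rs)v.
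\end{equation}
Given a radius $h>0$, a number $n_r$ of shells with radii $h_r=rh/n_r$, and complex weights $w_r^{(\tau)}$, the filter and the layer are
\begin{equation}\label{eq:filter}
K(\y):=\sum_{r=1}^{n_r}\frac{r^{d-1}}{n_r^d}\,\frac1{|\F|}\sum_{\tau\in\F'}
w_r^{(\tau)}\,Q\big[A_\tau(s)\,\I(h_rs,\y)\big],
\qquad
[K\star f](\x):=\sum_{\y\in\ZZ^d}K(\y)f(\x+\y).
\end{equation}

\begin{remark}
This is the filter $K^{(\rho,\rho_1)}$ of \citet{kundu2025}, with $\tau$ in place of their $\rho_2$. They define it through rows $M^\top\tilde C_m$, where $\operatorname{vec}(\tilde C_m)$ is the conjugate of the $m$th column of $C_\tau$. The two forms agree because $M^\top\tilde C_mv$ is the $m$th coordinate of $C_\tau^\dagger(v\otimes M)$. Their first layer is the case of trivial $\rho_1$, up to the factor $1/|\F|$.
\end{remark}

\section{Loss of Equivariance}

\subsection{Interpolated Shifts}

For $\p\in\RR^d$, let $T_\p$ denote resampling along the translation by $\p$. Translation invariance of $\I$ gives
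\begin{equation}\label{eq:shift}
(T_\p f)(\x)=\sum_{\y\in\ZZ^d}\I(\p,\y)f(\x+\y).
\end{equation}
The layer \eqref{eq:filter} is therefore a combination of the shifts $T_{h_rs}$ with constant matrix coefficients. The whole effect of the pixel grid is captured by the following scalar statement.

\begin{prop}\label{prop:shift}
For $g=(\bt,R)\in\SE(d)$ and $\p\in\RR^d$, every entry of $T_{g^{-1}}T_\p T_g-T_{R\p}$ has absolute value at most $\Lambda\Delta(g)+\Delta(R)$.
\end{prop}

\begin{proof}
By \eqref{eq:shift} and the substitution $\z\mapsto\z-\y$, the $(\x,\bk)$ entry of $T_{g^{-1}}T_\p T_g$ is
\[
\sum_{\y,\z}\I(g^{-1}\x,\z)\,\I(\p,\y)\,\I(g(\z+\y),\bk)
=\sum_\y\I(\p,\y)\sum_\z\I(g^{-1}\x+\y,\z)\,\I(g\z,\bk).
\]
The inner sum is within $\Delta(g)$ of $\I(\x+R\y,\bk)=\I(R\y,\bk-\x)$. The entry is thus within $\Lambda\Delta(g)$ of $\sum_\y\I(\p,\y)\I(R\y,\bk-\x)$. This sum is within $\Delta(R)$ of $\I(R\p,\bk-\x)$, which is the $(\x,\bk)$ entry of $T_{R\p}$.
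\end{proof}

\subsection{Rotating the Angular Grid}

By Proposition~\ref{prop:shift} and \eqref{eq:steer}, conjugating the layer amounts, up to the interpolation error, to replacing each node $s$ by $Rs$. The next proposition measures the cost of this replacement. Its proof, and those of the remaining results, are in Appendix~\ref{sec:proofs}.

\begin{prop}\label{prop:grid}
Let $\varphi\colon\Sph\to[-1,1]$ satisfy $|\varphi(s)-\varphi(s')|\le\|s-s'\|^\alpha$. Then, for every $R\in\SO(d)$,
\[
\frac1{|\F|}\sum_{\tau\in\F'}
\Big\|Q\big[\varphi(Rs)\Y^{(\tau)}(Rs)-\varphi(s)\Y^{(\tau)}(s)\big]\Big\|
\lesssim\Big(1+\frac L{|\F|}\Big)n_a^{-\alpha}.
\]
\end{prop}

\subsection{The Bound}

Adding the two errors gives the theorem.

\begin{thm}\label{thm:main}
Let $K$ be the filter \eqref{eq:filter} with $|w_r^{(\tau)}|\le W$, and let $f\colon\ZZ^d\to\CC^{\dim\rho_1}$ be absolutely summable. For all $g=(\bt,R)\in\SE(d)$ and $\x\in\ZZ^d$,
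\[
\big\|g\cdot[K\star g^{-1}\cdot f](\x)-[K\star f](\x)\big\|
\le W\Big(\Lambda\Delta(g)+\Delta(R)+B\,n_a^{-\alpha}\Big)\sum_{\y\in\ZZ^d}\|f(\y)\|,
\]
where $B=c_d\,(\Lambda+Hh^\alpha)(1+L/|\F|)$ and $c_d$ depends only on $d$. In particular, if $\F$ contains a harmonic of each degree up to the cutoff $L$, then
\begin{equation}\label{eq:original}
\big\|g\cdot[K\star g^{-1}\cdot f](\x)-[K\star f](\x)\big\|_\infty
\le C\Big(\Delta(g)+\Delta(R)+n_a^{-\alpha}\Big)\sum_{\y\in\ZZ^d}\|f(\y)\|,
\end{equation}
where $C$ depends only on $h$, $d$, $\I$ and $W$.
\end{thm}

Inequality \eqref{eq:original}, with this dependence of $C$, is the conclusion of Theorem~4 of \citet{kundu2025}. Their networks truncate at a frequency cutoff, although their text only asks that $\F$ be finite. For an arbitrary finite $\F$, Theorem~\ref{thm:main} gives \eqref{eq:original} with the extra factor $1+L/|\F|$. Aliasing shows that this factor cannot be dropped.

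\begin{prop}\label{prop:alias}
Let $d=2$, $h=1/2$ and $n_r=W=1$, and let $\I$ be bilinear interpolation, so that $\alpha=1$. For each odd $n_a\ge3$, there are a filter with frequency set $\F=\{0,n_a-1\}$, an input with $\sum_\y|f(\y)|=1$, and a motion with $\Delta(g)=\Delta(R)=0$, for which the left side of \eqref{eq:original} is at least $1/16$ at $\x=\mathbf 0$.
\end{prop}

\begin{remark}
The planar implementation of \citet{kundu2025} connects frequencies $k_1,k\in\{0,\dots,L\}$ through the harmonic of frequency $k-k_1$ reduced modulo $n_a$. At the nodes, this agrees with the harmonic of frequency $k-k_1$. Theorem~\ref{thm:main} covers that filter too, because for $d=2$ the proof uses only that a single harmonic of degree at most $L$ contributes.
\end{remark}

\subsection{Comparison to the Previous Proof}\label{sec:comparison}

The quantity $\Delta$, its use once for $g$ and once for $R$, and the comparison of $Q$ with the invariant integral are due to \citet{kundu2025}. Their argument follows one row of the filter through three long chains of inequalities, carrying the harmonics, the Clebsch--Gordan blocks and the input along. It relies on a vectorization calculation (their Lemma~8), a product rule for H\"older functions (Lemma~9) and a Riemann sum estimate (Lemma~10). Here Proposition~\ref{prop:shift} replaces the first two chains, the identity \eqref{eq:steer} replaces the vectorization, and the rounding identity \eqref{eq:round} replaces the third chain and its two lemmas.

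Their Lemma~10 has a constant that depends on the integrand, and it is applied to an integrand containing $\Y^{(\tau)}$. What their argument establishes is therefore \eqref{eq:original} with a constant that also depends on $\F$. In our proof, that statement is complete without Appendices~\ref{sec:technical} and~\ref{sec:aux} (see Remark~\ref{rem:fixed}). Lemma~\ref{lem:harmonics} serves only to make the constant independent of the cutoff when $d\ge3$.

\section{Conclusion}

A steerable layer built by interpolation is a combination of shifts, and a rigid motion approximately rotates each shift. This observation and a rounding estimate prove the equivariance bound of \citet{kundu2025}. With the normalization $1/|\F|$ in the filter, the bound is uniform in the frequency cutoff, even when the cutoff exceeds the angular resolution.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:grid}}\label{sec:rounding}

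\begin{proof}
The left side is at most $2$, which settles $\alpha=0$. Assume $\alpha>0$, so that $\varphi$ is continuous. Let $\theta$ be uniformly distributed on $\Theta$, and let $\bar\theta$ be the node of its box. Write $s,\omega$ for the values at $\theta$ and $\bar s,\bar\omega$ for those at $\bar\theta$. The side lengths of a box sum to $\delta:=\pi d/n_a$. Since $\|\partial_js\|\le1$ and $|\partial_j\omega|\le d$, we have $\|\bar s-s\|\le\delta$ and $|\bar\omega-\omega|\le d\delta$.

Now $Q[F]=\EE[\bar\omega F(\bar s)]$, while $J[F]:=\EE[\omega F(s)]$ is a multiple of the surface integral and so is rotation invariant. Hence the vector to be estimated is
\[
\tau(R)\,(Q-J)\big[(\varphi\circ R)\,\Y^{(\tau)}\big]-(Q-J)\big[\varphi\,\Y^{(\tau)}\big].
\]
As $\tau(R)$ is unitary and $\varphi\circ R$ satisfies the same hypotheses as $\varphi$, it suffices to treat the second term. We have
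\begin{equation}\label{eq:round}
(Q-J)\big[\varphi\,\Y^{(\tau)}\big]
=\EE\Big[\big(\bar\omega\varphi(\bar s)-\omega\varphi(s)\big)\Y^{(\tau)}(\bar s)\Big]
+\EE\Big[\omega\varphi(s)\big(\Y^{(\tau)}(\bar s)-\Y^{(\tau)}(s)\big)\Big].
\end{equation}
The first expectation has norm at most $d\delta+\delta^\alpha\lesssim n_a^{-\alpha}$. Let $e_\tau$ be the norm of the second. Then
\begin{equation}\label{eq:sum}
\sum_{\tau\in\F'}e_\tau\lesssim L\delta\lesssim L\,n_a^{-\alpha}.
\end{equation}
For $d=2$, this holds because the sum has at most one term and $|e^{ik\bar\theta}-e^{ik\theta}|\le|k|\delta$. For $d\ge3$, it is Lemma~\ref{lem:harmonics}. Summing over $\tau$ and dividing by $|\F|$ gives the claim.
\end{proof}

\begin{remark}\label{rem:fixed}
If the constant may depend on $\F$, then \eqref{eq:sum} is not needed. Each $\Y^{(\tau)}$ is a polynomial map, so $e_\tau\le\operatorname{Lip}(\Y^{(\tau)})\,\delta$ finishes the proof.
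\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The difference to be bounded is linear in $K$, and $\sum_r r^{d-1}/n_r^d\le1$. By \eqref{eq:filter} and \eqref{eq:shift}, it therefore suffices to treat the operator of a single shell,
\[
S=\frac1{|\F|}\sum_{\tau\in\F'}w_r^{(\tau)}\,Q\big[A_\tau(s)\,T_{h_rs}\big].
\]
Its error is $Df$, where $D=\rho(R)T_{g^{-1}}S\rho_1(R)^\dagger T_g-S$. Resampling commutes with constant matrices, so \eqref{eq:steer} gives
\[
D=\frac1{|\F|}\sum_{\tau\in\F'}w_r^{(\tau)}\Big(
Q\big[A_\tau(Rs)\,(T_{g^{-1}}T_{h_rs}T_g-T_{h_rRs})\big]
+Q\big[A_\tau(Rs)\,T_{h_rRs}-A_\tau(s)\,T_{h_rs}\big]\Big).
\]
Fix $\x,\bk\in\ZZ^d$ and consider the $(\x,\bk)$ block of each of the two terms. By Proposition~\ref{prop:shift}, the first has norm at most $\Lambda\Delta(g)+\Delta(R)$. With $\varphi(s)=\I(\x+h_rs,\bk)$, the second is the map
\[
v\mapsto C_\tau^\dagger(v\otimes E_\tau),\qquad
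E_\tau=Q\big[\varphi(Rs)\Y^{(\tau)}(Rs)-\varphi(s)\Y^{(\tau)}(s)\big],
\]
whose norm is at most $\|E_\tau\|$. Proposition~\ref{prop:grid}, applied to $\varphi/(\Lambda+Hh^\alpha)$, gives $|\F|^{-1}\sum_\tau\|E_\tau\|\le Bn_a^{-\alpha}$. Thus
\[
\|D(\x,\bk)\|\le W\big(\Lambda\Delta(g)+\Delta(R)+Bn_a^{-\alpha}\big),
\]
and the first claim follows from $(Df)(\x)=\sum_\bk D(\x,\bk)f(\bk)$. If $\F$ contains every degree up to $L$, then $L<|\F|$. Together with $\|\cdot\|_\infty\le\|\cdot\|$, this gives \eqref{eq:original}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:alias}}

\begin{proof}
Here $\I(\p,\y)=\prod_{j=1}^2\max(0,1-|p_j-y_j|)$. Take $\rho_1$ trivial, $\rho$ of frequency $n_a-1$, and weight $1$. At the nodes $\theta_a=2\pi a/n_a$ we have $e^{i(n_a-1)\theta_a}=e^{-i\theta_a}$, so
\[
K(\y)=\frac1{2n_a}\sum_{a=0}^{n_a-1}e^{-i\theta_a}\,\I\big(\tfrac12s(\theta_a),\y\big).
\]
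Let $g$ be the half turn $R\colon\x\mapsto-\x$. Then $\Delta(g)=\Delta(R)=0$, because $\sum_\z\I(\x,\z)\I(-\z,\y)=\I(\x,-\y)=\I(-\x,\y)$. Also $\rho(R)=1$, because $n_a-1$ is even. If $f$ is the indicator of $\e=(1,0)$, the error at the origin is therefore $|K(\e)-K(-\e)|$. For $\|\p\|\le1/2$ we have $\I(\p,\e)-\I(\p,-\e)=p_1(1-|p_2|)$, and hence
\[
\operatorname{Re}\big(K(\e)-K(-\e)\big)
=\frac1{4n_a}\sum_a\cos^2\theta_a\,\big(1-\tfrac12|\sin\theta_a|\big)
\ge\frac1{8n_a}\sum_a\cos^2\theta_a=\frac1{16}.\qedhere
\]
\end{proof}

\section{Technical Lemma}\label{sec:technical}

\begin{lem}\label{lem:harmonics}
Let $d\ge3$, let $s,\bar s,\omega,\delta$ be as in Appendix~\ref{sec:rounding}, and let $\varphi\colon\Sph\to[-1,1]$ be continuous. Then the numbers
$e_\ell=\big\|\EE\big[\omega\varphi(s)\big(\Y^{(\ell)}(\bar s)-\Y^{(\ell)}(s)\big)\big]\big\|$
satisfy $\sum_{\ell=0}^Le_\ell\lesssim L\delta$.
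\end{lem}

\begin{proof}
Fix an integer $m\ge1$, and put $\kappa(u)=(1+m(m+1)\|u\|^2)^{1-d/2}$ for $u\in\RR^d$. Theorem~\ref{thm:addition} with $q=m/(m+1)$ gives, for unit vectors $\xi$ and $\eta$,
\[
\kappa(\xi-\eta)=\sum_{\ell\ge0}a_\ell\,\Y^{(\ell)}(\eta)^\dagger\Y^{(\ell)}(\xi),
\qquad a_\ell=\binom{\ell+d-3}{\ell}\frac{q^\ell}{(m+1)^{d-2}}>0.
\]
For $m\le\ell<2m$ we have $q^\ell\ge e^{-2}$ and $\binom{\ell+d-3}{\ell}\ge(m+1)^{d-3}/(d-3)!$, so $a_\ell\gtrsim1/m$. Let primes denote an independent copy of $(s,\bar s,\omega)$. Expanding $e_\ell^2$ as an expectation over both copies yields
\[
\frac1m\sum_{m\le\ell<2m}e_\ell^2\lesssim\sum_{\ell\ge0}a_\ell e_\ell^2
=\EE\big[\omega\omega'\varphi(s)\varphi(s')\,G\big]\le\EE\big[\omega\omega'|G|\big],
\]
where $G=\kappa(\bar s-\bar s')-\kappa(\bar s-s')-\kappa(s-\bar s')+\kappa(s-s')$.

Put $U=\|s-s'\|$. We always have $|G|\le2$. If $U>4\delta$, then $G$ is a mixed second difference of $\kappa$ over a parallelogram with sides at most $\delta$, lying at distance at least $U/2$ from the origin. Differentiating twice gives $\|\nabla^2\kappa(u)\|\lesssim m^2(1+m\|u\|)^{-d}$. Since $d\ge3$, in this case
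\[
|G|\lesssim\frac{\delta^2m^2}{(1+mU)^3}=\delta^2\int_U^\infty\frac{3m^3}{(1+mt)^4}\,dt.
\]
By the area of a spherical cap, $\EE[\omega\omega'\mathbf 1_{\{U\le t\}}]\lesssim\min(1,t^{d-1})\le t^2$ for all $t>0$. Splitting at $U=4\delta$ and exchanging the integrals, we obtain
\[
\EE\big[\omega\omega'|G|\big]\lesssim\delta^2+\delta^2\int_0^\infty\frac{3m^3t^2}{(1+mt)^4}\,dt=2\delta^2.
\]
The Cauchy--Schwarz inequality now gives $\sum_{m\le\ell<2m}e_\ell\lesssim m\delta$. Since $e_0=0$, summing over the powers of two $m\le L$ proves the lemma.
\end{proof}

\section{Auxiliary}\label{sec:aux}

\begin{thm}[Addition theorem, generating function form]\label{thm:addition}
For $d\ge3$, $0\le q<1$ and $\xi,\eta\in\Sph$,
\[
\big((1-q)^2+q\|\xi-\eta\|^2\big)^{1-d/2}
=\sum_{\ell\ge0}\binom{\ell+d-3}{\ell}q^\ell\,\Y^{(\ell)}(\eta)^\dagger\Y^{(\ell)}(\xi),
\]
and the series converges uniformly in $\xi$ and $\eta$.
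\end{thm}

\begin{proof}
The Gegenbauer polynomials $P_\ell$ of index $d/2-1$ satisfy $\sum_\ell P_\ell(t)q^\ell=(1-2qt+q^2)^{1-d/2}$ and $P_\ell(1)=\binom{\ell+d-3}{\ell}$ \citep[\S4.7]{szego1939}. In our normalization, the addition theorem states that $\Y^{(\ell)}(\eta)^\dagger\Y^{(\ell)}(\xi)=P_\ell(\xi\cdot\eta)/P_\ell(1)$ \citep[\S1.2]{dai2013}. Take $t=\xi\cdot\eta$. The convergence is uniform because the inner products have modulus at most one.
\end{proof}

\begin{remark}\label{rem:riesz}
Theorem~1 of \citet{kundu2025}, which is not used above, concerns a bounded equivariant linear map $\phi\colon C_c(\mathcal X)\to C_b(\mathcal G)$, where a group $\mathcal G$ acts continuously on a locally compact Hausdorff space $\mathcal X$. Their argument condenses as follows. The functional $f\mapsto\phi[f](1_{\mathcal G})$ extends by continuity to $C_0(\mathcal X)$, so it is integration against a unique regular complex measure $\lambda$ \citep[Theorem~6.19]{rudin1987}. Equivariance gives $\phi[f](g)=\phi[g^{-1}\cdot f](1_{\mathcal G})=\int g^{-1}\cdot f\,d\lambda$. Relative to any $\sigma$-finite Borel measure, $\lambda$ splits uniquely into an integrable density and a singular part \citep[Theorem~6.10]{rudin1987}. Their Jordan decomposition step and their $\sigma$-compactness hypothesis can thus be omitted.
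\end{remark}

\end{document}
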